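\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ts}{\theta^{\ast}}
\newcommand{\Ks}{K^{\star}}
\newcommand{\Ss}{\Sigma^{\star}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\xc}{x_{\mathrm c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\title{Distributed Linear Parameter Estimation under Unknown Noise Correlation: Asymptotic Efficiency and the Optimal Rate of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents observes noisy linear functions of an $M$-dimensional parameter and communicates over random links. Kar, Moura and Poor showed that a consensus+innovations recursion with learned gains attains the asymptotic covariance of the best centralized linear estimator when the noise is uncorrelated across agents, independent in time, and nonsingular. This paper removes all three restrictions. With a new gain update, every agent is asymptotically equivalent to the centralized generalized least squares estimator that knows the joint long-run noise covariance. That covariance is arbitrary and unknown, and no agent stores an estimate of it. The agents are anonymous, their memory does not depend on the network size $N$, and they broadcast $M+1$ numbers per slot. Under correlated noise the asymptotic variance can be smaller than that of the earlier scheme by a factor of order $N$. For temporally independent noise with $p>2$ moments, the distance to the centralized estimator is $o_P(t^{-\kappa})$ for every $\kappa<\min\{1,3/2-2/p\}$. No estimator that lacks the noise law has a larger exponent, even if it sees all the data.
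\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Sensors that share an environment usually share part of their noise. A fusion center that knows the joint noise covariance can exploit this: generalized least squares (GLS) uses one sensor's reading to cancel noise in another's. It is much less clear that a network without a center can do the same. With $N$ agents the covariance has order $N^2$ entries, most of which concern agents that never communicate, and the optimal weight of a single agent depends on all of them.

Kar, Moura and Poor \cite{KMP} solved the adaptive problem when there is no shared noise. Their algorithm $\mathcal{ADLE}$ is a consensus+innovations recursion \cite{KMR} whose gains are computed from local sample covariances. Their main theorem \cite[Theorem 3.3]{KMP} gives each agent the asymptotic covariance $(\sum_nH_n^\top R_n^{-1}H_n)^{-1}$, where $H_n$ and $R_n$ are the local sensing and noise covariance matrices. It assumes that the noise is uncorrelated across agents, is independent and identically distributed (i.i.d.) in time, has nonsingular covariance, and has a moment of order greater than two. The first assumption is essential to their algorithm. Without it, $\mathcal{ADLE}$ can lose a factor of order $N$ in variance (Example~\ref{ex}).

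We keep the estimate update of \cite{KMP} and replace the learning of the gains. Every agent then attains the centralized GLS covariance for an arbitrary unknown joint covariance, singular or not, and for a wide class of temporally dependent noises. For i.i.d.\ noise, finite variance is enough. The messages also become shorter: $M+1$ numbers per slot, against $M+M(M+1)/2$ for $\mathcal{ADLE}$. For i.i.d.\ noise with $p>2$ moments we go beyond the limit law. We determine the best exponent at which an estimator can approach GLS without knowing the noise law, and we show that the distributed scheme attains it.

Later work on efficient distributed estimation has mostly kept the agents' noises uncorrelated. It treats exponential families \cite{KM14}, reduced communication \cite{SJK}, and faster transients for Gaussian noise of known covariance \cite{FADE}. Spatial correlation is allowed in \cite{KM11}, but the gains there have the form $KH_n^\top$ with a common matrix $K$, which in general excludes the GLS weights. The nonlinear scheme of \cite{VJBK} tolerates correlated heavy-tailed noise and, as its authors note, is not efficient in general. Weng and Djuri\'c \cite{WD13,WD14} obtain efficiency with correlated measurements on a static network. They work from a given correlation model, which in \cite{WD13} is Markov with respect to the communication graph.

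The closest ideas come from array processing. Griffiths \cite{Griffiths} and Frost \cite{Frost} learn optimal weights at a central processor without forming a covariance matrix. In distributed beamforming and signal fusion \cite{BM,MB,Didier}, each node compresses its signal with its own block of a filter, and the compressed signals are summed over a complete graph or a tree. We borrow both devices. The optimality results in those papers concern the filter, computed from exact second-order statistics and exact sums. To our knowledge, no earlier result gives an efficient parameter estimator under unstructured unknown correlation with local memory independent of $N$.

Three observations drive the analysis. First, the GLS weights solve a linear system whose matrix is the mean of a random matrix of rank at most $M+1$. A stochastic iteration for that system needs only one small network average per step. Second, differences of adjacent block sums, a standard tool for long-run variances \cite{WZ}, supply the random matrix without involving the unknown parameter. Slowly growing blocks absorb the temporal dependence and also give gossip time to compute the average. Third, the estimate recursion inherits the accuracy of its gains, which we show by a pathwise argument.

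Section~\ref{sec:form} gives the model and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:approx} collects three approximation lemmas, proved in Appendix~\ref{app}. Section~\ref{sec:conv} analyzes the gains and the estimates, Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^+$ for the Moore--Penrose inverse, and $\Longrightarrow$ for weak convergence. The matrix $J=\one\one^\top/N$ averages $N$ coordinates. The letters $c$ and $C$ denote positive constants that may change from line to line. In almost sure (a.s.) statements they may depend on the sample path, but not on time.

In slot $t=0,1,\dots$ the $N\ge2$ agents are linked by a simple undirected graph with neighborhoods $\Omega_n(t)$ and Laplacian $L_t$. Thus $L_t\one=0$ and $0\preceq L_t\preceq NI$. The second smallest eigenvalue of a symmetric matrix is $\lambda_2(\cdot)$.

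\section{Problem Formulation}\label{sec:form}

\subsection{System Model and Preliminaries}
Agent $n$ knows a matrix $H_n\in\RR^{M_n\times M}$ and observes
\[
y_n(t)=H_n\ts+\zeta_n(t).
\]
Stacking over agents gives $y_t=H\ts+\zeta_t\in\RR^D$ with $D=\sum_nM_n$. There is a filtration $\{\F_t\}$ such that $\zeta_t$ and $L_t$ are $\F_{t+1}$-measurable. Put $\bar y_t=t^{-1}\sum_{s<t}y_s$ and $\bar\zeta_t=t^{-1}\sum_{s<t}\zeta_s$. Under the assumptions below, $H$ has rank $M$ and the long-run covariance
\[
R=\lim_{t\to\infty}t\,\E[\bar\zeta_t\bar\zeta_t^\top]
\]
exists. It may be any positive semidefinite $D\times D$ matrix.

A centralized estimator $K\bar y_t$ with $KH=I$ has asymptotic covariance $KRK^\top$. To minimize this for possibly singular $R$ we follow Rao \cite{Rao} and set
\begin{equation}\label{eq:rao}
T=R+HH^\top,\qquad G=H^\top T^+H,\qquad \Ks=G^{-1}H^\top T^+ .
\end{equation}
Let $\Pi$ be the orthogonal projector onto the range of $T$. This range contains the ranges of $H$ and $R$. Hence $G$ is invertible, $\Ks H=I$, and $\Ks\Pi=\Ks$. Since $\Ks T(\Ks)^\top=G^{-1}$,
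\begin{equation}\label{eq:sigma}
\Ss:=\Ks R(\Ks)^\top=G^{-1}-I .
\end{equation}
If $\Delta H=0$, then $\Delta R(\Ks)^\top=\Delta T(\Ks)^\top=\Delta HG^{-1}=0$. So $\Ks+\Delta$ gives covariance $\Ss+\Delta R\Delta^\top$, and $\Ks$ is optimal. For nonsingular $R$ the optimum is unique, and the Gauss--Markov theorem identifies it:
\begin{equation}\label{eq:gls}
\Ks=(H^\top R^{-1}H)^{-1}H^\top R^{-1},\qquad \Ss=(H^\top R^{-1}H)^{-1}.
\end{equation}
For i.i.d.\ Gaussian noise this $\Ss$ is the inverse Fisher information per slot. Our benchmark is the centralized GLS estimator
\[
\xc(t)=\Ks\bar y_t ,
\]
which uses $H$, $R$ and all observations.

The agents must match $\xc(t)$ knowing only their own $H_n$ and the time. They have no identifiers and do not know $N$. Agent $n$ may store $O(M(M+M_n))$ numbers, so it can neither collect the other agents' data nor hold an estimate of $R$.

\subsection{Adaptive Distributed Estimator: Algorithm $\mathcal{ADGLS}$}

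\textbf{Estimate Update}: From deterministic initial values, the agents run the recursion of \cite{KMP},
\begin{equation}\label{eq:est}
x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n(t)}\bigl(x_n(t)-x_l(t)\bigr)+\frac{1}{t+1}K_n(t)\bigl(y_n(t)-H_nx_n(t)\bigr),
\end{equation}
with $\beta_t=\beta/\log(t+2)$ for an arbitrary constant $\beta>0$.

\medskip\noindent\textbf{Gain Update}: Let $q=M(M+1)$. Divide time into frames $\T_k=\{t_k,\dots,t_{k+1}-1\}$, $k\ge1$, where
\[
t_1=0,\qquad t_{k+1}-t_k=\ell_k=q\lceil\log^3(k+1)\rceil .
\]
Each $\ell_k$ is even, and $t_k$ is of order $k\log^3k$. Let $\sigma_t=1$ on the first half of each frame and $\sigma_t=-1$ on the second half. During frame $k$, agent $n$ accumulates
\[
\xi_{n,k}=\ell_k^{-1/2}\sum_{t\in\T_k}\sigma_ty_n(t),\qquad Z_{n,k}=[\,H_n\ \ \xi_{n,k}\,]\in\RR^{M_n\times(M+1)} .
\]
The parameter cancels from $\xi_{n,k}$. The agent also keeps a matrix $W_{n,k}\in\RR^{M_n\times M}$, with $W_{n,1}=H_n$. Learning round $k$ takes place during frame $k+1$ and has three steps.
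\begin{enumerate}
\item At the start of the frame, agent $n$ forms $Z_{n,k}^\top W_{n,k}$. The $q$ entries of this matrix are numbered $0,\dots,q-1$.
\item In slot $t\in\T_{k+1}$ it broadcasts the current value $u_n$ of entry number $t\bmod q$, and replaces that value by $u_n-\beta_t\sum_{l\in\Omega_n(t)}(u_n-u_l)$.
\item Let $U_{n,k}$ be the matrix it holds at the end of the frame, and let $G_{n,k}$ consist of the first $M$ rows of $U_{n,k}$. With a step size $\eta_k$, it sets
\begin{align}
W_{n,k+1}&=W_{n,k}+\eta_k\bigl(H_n-Z_{n,k}U_{n,k}\bigr),\label{eq:W}\\
K_n(t)&=\bigl(W_{n,k}G_{n,k}^+\bigr)^\top\quad\text{for }t\in\T_{k+2}.\label{eq:K}
\end{align}
\end{enumerate}
In the first two frames $K_n(t)=0$. Each $K_n(t)$ is $\F_t$-measurable, the memory bound is met, and the message $(x_n(t),u_n)$ consists of $M+1$ numbers.

To see the purpose of \eqref{eq:W}, stack the matrices $W_{n,k}$ and $Z_{n,k}$ into $W_k$ and $Z_k$. If step 2 produced exact averages, the update would be $W_{k+1}=W_k+\eta_k(H-N^{-1}Z_kZ_k^\top W_k)$. The mean of $Z_kZ_k^\top$ tends to $T$, so this is a stochastic iteration for $TW=NH$.

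We make the following assumptions.

\medskip\noindent\textbf{(A.1)}: \emph{The matrix $H$ has rank $M$.}

\smallskip\noindent\textbf{(A.2)}: \emph{There is $\lambda>0$ such that $\lambda_2(\E[L_t\mid\F_t])\ge\lambda$ a.s.\ for all $t$.}

\smallskip\noindent\textbf{(A.3)}: \emph{The noise has the form $\zeta_t=e_t+g_t-g_{t+1}$, where $\sup_t\E\|g_t\|^2<\infty$, $e_t$ is $\F_{t+1}$-measurable, $\E[e_t\mid\F_t]=0$, and at least one of the following holds:}
\begin{itemize}
\item[(a)] \emph{$\{e_t\}$ is i.i.d.\ and $\E\|e_0\|^2<\infty$;}
\item[(b)] \emph{$\{e_t\}$ is stationary and ergodic, and $\E\|e_0\|^p<\infty$ for some $p>2$.}
\end{itemize}
Under (A.3) we have $R=\E[e_0e_0^\top]$, and therefore $\Pi e_t=e_t$ a.s.

\begin{remark}
The model of \cite{KMP} satisfies (A.1)--(A.3) with $g_t=0$, with both (a) and (b), and with $R$ block diagonal and nonsingular. Here nothing relates $R$ to the graph, and $L_t$ need not be independent of $\zeta_t$. The decomposition in (A.3) is Gordin's; see \cite[Chapter 5]{HH}. For a network independent of the noise, it covers the linear processes $\zeta_t=\sum_{j\ge0}\Psi_jv_{t-j}$ with centered i.i.d.\ $v_t$ of finite variance and $\sum_jj\|\Psi_j\|<\infty$. These include all stable vector ARMA processes. It also covers stationary ergodic noise for which $\sum_{j\ge0}\E[\zeta_j\mid\zeta_{-1},\zeta_{-2},\dots]$ converges in $L^p$ and $\zeta_0\in L^p$, for some $p>2$.
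\end{remark}

\begin{example}\label{ex}
Let $N$ be even and $M=M_n=1$. Let $H_n=1$ for half of the agents and $H_n=0$ for the rest. Let the noise be i.i.d.\ Gaussian with $R=I+\one\one^\top$, that is, private noise plus one common disturbance. Then $R^{-1}=I-\one\one^\top/(N+1)$, and
\[
\Ss=\frac{4(N+1)}{N(N+2)}<\frac4N .
\]
The gains of $\mathcal{ADLE}$ depend on the data only through the local sample variances, and they converge to $2H_n$ \cite[Lemma 5.1]{KMP}. By Lemma~\ref{lm:est} below, its asymptotic variance is $1+2/N$, which exceeds $(N/4)\Ss$. The gains $2H_n$ are the unique optimal ones for $R=2I$, which has the same marginals. So no rule based only on the individual noise laws is efficient in both models.
\end{example}

\section{Main Results}\label{sec:main}

The first result gives consistency, both of the estimates and of a local estimate of their asymptotic covariance.

\begin{theorem}\label{th:cons}
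Assume (A.1)--(A.3) and let $\eta_k=1/k$. Then a.s., for every agent $n$ and every $\kappa<1/2$,
\[
\lim_{t\to\infty}t^{\kappa}\|x_n(t)-\ts\|=0
\qquad\text{and}\qquad
\lim_{k\to\infty}\bigl(G_{n,k}^+-I\bigr)=\Ss .
\]
\end{theorem}

The second is the extension of the main theorem of \cite{KMP}.

\begin{theorem}\label{th:eff}
Assume (A.1)--(A.3) and let $\eta_k=1/k$. Then, for every agent $n$, $\sqrt t\,(x_n(t)-\xc(t))\to0$ in probability, and
\[
\sqrt t\,\bigl(x_n(t)-\ts\bigr)\Longrightarrow\mathcal N(0,\Ss).
\]
In particular, the limit covariance is $(H^\top R^{-1}H)^{-1}$ whenever $R$ is nonsingular.
\end{theorem}

For $R=\operatorname{diag}(R_1,\dots,R_N)$ nonsingular, this is the limit law of \cite[Theorem 3.3]{KMP}. When $\Ss$ is nonsingular, the two theorems together give each agent asymptotically exact confidence ellipsoids, with no knowledge of $N$.

The next result measures how quickly the agents approach the benchmark. For $p>2$ put
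\[
\kappa_p=\min\Bigl\{1,\ \frac32-\frac2p\Bigr\}\in\Bigl(\frac12,1\Bigr].
\]

\begin{theorem}\label{th:rate}
Assume (A.1)--(A.3) with $g_t=0$, with $\{\zeta_t\}$ i.i.d., and with $\E\|\zeta_0\|^p<\infty$ for some $p>2$. Let $\eta_k=\log(k+1)/k$. Then the conclusions of Theorems~\ref{th:cons} and~\ref{th:eff} hold, and for every $n$ and every $\kappa<\kappa_p$,
\[
t^{\kappa}\bigl(x_n(t)-\xc(t)\bigr)\to0\quad\text{in probability}.
\]
\end{theorem}

The algorithm does not use $p$. The last result shows that the exponent $\kappa_p$ is forced by ignorance of the noise law alone. Let $\mathcal P_p$ be the set of centered laws on $\RR^D$ with finite $p$th moment and nonsingular covariance, with the metric
\[
\mathrm d(P,Q)=\int(1+\|z\|^p)\,|P-Q|(dz).
\]
It is an open subset of the complete metric space of all centered laws with finite $p$th moment, so it is a Baire space.

\begin{theorem}\label{th:lower}
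Assume (A.1) and $D>M$. Fix $\ts$, $p>2$ and $\kappa>\kappa_p$. Let $\hat\theta_t$ be any sequence of possibly randomized estimators based on $H$ and $y_0,\dots,y_{t-1}$. Consider the laws $P\in\mathcal P_p$ such that, under i.i.d.\ noise with law $P$,
\[
t^\kappa\bigl(\hat\theta_t-\xc(t)\bigr)\to0\quad\text{in probability}.
\]
These laws form a meager subset of $\mathcal P_p$. In particular, the convergence fails for a dense set of laws.
\end{theorem}

The condition $D>M$ only excludes the case $\Ks=H^{-1}$, in which the optimal weights do not depend on $R$.

\section{Some Approximation Results}\label{sec:approx}

The proofs for this section are in Appendix~\ref{app}. The first lemma is the usual mean-square bound for gossip; compare \cite{Boyd}. For a finite set $\mathcal S$ of slots, let $\Phi_{\mathcal S}$ be the product of the matrices $I-\beta_tL_t$, $t\in\mathcal S$, with later slots on the left.

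\begin{lemma}\label{lm:gossip}
Assume (A.2). Let $\mathcal S$ and the weights $\beta_t$ be deterministic, with $0\le\beta_t\le1/N$ on $\mathcal S$. Then $\|\Phi_{\mathcal S}\|\le1$ and
\[
\E\|\Phi_{\mathcal S}-J\|^2\le N\exp\Bigl(-\lambda\sum_{t\in\mathcal S}\beta_t\Bigr).
\]
\end{lemma}

The second lemma is a strong law for the signed block sums.

\begin{lemma}\label{lm:slln}
Assume (A.3) and let $\chi_k=\ell_k^{-1/2}\sum_{t\in\T_k}\sigma_te_t$. Then $\sum_{j\le k}(\chi_j\chi_j^\top-R)=o(k)$ a.s. If $\{e_t\}$ is i.i.d.\ with a finite moment of order $p>2$, the sum is $o(k^\gamma)$ a.s.\ for every $\gamma>\max\{1/2,2/p\}$.
\end{lemma}

The third lemma is deterministic. Results of this kind go back to Gy\"orfi \cite{Gyorfi} and to Walk and Zsid\'o \cite{WalkZsido}. We need a version that allows a singular limit and perturbations, and that gives a rate.

\begin{lemma}\label{lm:rec}
Let $X\ne0$ and $X_1,X_2,\dots$ be positive semidefinite matrices, and let $\Pi$ be the orthogonal projector onto the range of $X$. Suppose that $\Pi X_k=X_k$, $\Pi B=B$, and
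\[
W_{k+1}=W_k+\eta_k(B-X_kW_k+E_k),\qquad\|E_k\|\le\psi_k\|W_k\| ,
\]
where $\psi_k\ge0$. Put $S_k=\sum_{j\le k}(X_j-X)$, and assume one of the following:
\begin{itemize}
\item[(i)] $\eta_k=1/k$, $S_k=o(k)$, and $\sum_k\psi_k/k<\infty$;
\item[(ii)] $\eta_k=\log(k+1)/k$, $S_k=O(k^{1-\rho})$ for some $\rho\in(0,1)$, and $\psi_k=O(1/k)$.
\end{itemize}
Then $\{W_k\}$ is bounded and $\Pi W_k\to X^+B$. In case (i), $\sum_{j\le k}\|W_{j+1}-W_j\|=O(\log k)$. In case (ii), $\Pi W_k-X^+B=O(k^{-\rho}\log^2k)$.
\end{lemma}

\section{Convergence and Asymptotic Properties}\label{sec:conv}

The noise enters the network average of the estimates through the $M\times D$ matrix
\[
\Kb_t=N^{-1}[\,K_1(t)\ \cdots\ K_N(t)\,].
\]
We first show that this matrix learns $\Ks$ on the range of $T$.

\begin{lemma}\label{lm:gain}
Under the hypotheses of Theorem~\ref{th:eff} or of Theorem~\ref{th:rate}, a.s.\ the gains $K_n(t)$ are bounded, $G_{n,k}\to G$, and $\Kb_t\Pi\to\Ks$. Under the former hypotheses,
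\begin{equation}\label{eq:tv}
\sum_{s=1}^{t}\|\Kb_s-\Kb_{s-1}\|=O(\log t)\quad\text{a.s.}
\end{equation}
Under the latter, $\Kb_t\Pi-\Ks=o(t^{-\rho})$ a.s.\ for every $\rho<\kappa_p-1/2$.
\end{lemma}

\begin{proof}
The exact average in round $k$ is $U_k=N^{-1}Z_k^\top W_k$. For large $k$, each entry is updated on a deterministic set $\mathcal S$ of at least $\log^3k$ slots, on which $c/\log k\le\beta_t\le1/N$. Let $\phi_k$ be the largest of the $q$ corresponding norms $\|\Phi_{\mathcal S}-J\|$. Lemma~\ref{lm:gossip} gives $\E\phi_k^2\le qN\exp(-c\log^2k)$, so $\phi_k=O(k^{-3})$ a.s.\ by the Borel--Cantelli lemma.

Stack the vectors $\xi_{n,k}$ into $\xi_k$. Telescoping gives
\[
\xi_k-\chi_k=\ell_k^{-1/2}\bigl(g_{t_k}-2g_{t_k+\ell_k/2}+g_{t_{k+1}}\bigr).
\]
Thus $\E\|\xi_k-\chi_k\|^2\le C/\ell_k$, while $\E\|\chi_k\|^2=\operatorname{tr}R$. In particular $\sup_k\E\|Z_k\|^2<\infty$, and so $\|Z_k\|=O(k)$ a.s. It follows that
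\begin{equation}\label{eq:Uerr}
\|U_{n,k}-U_k\|\le C\phi_k\|Z_k\|\|W_k\|\le Ck^{-2}\|W_k\| .
\end{equation}
Since $Z_kZ_k^\top=HH^\top+\xi_k\xi_k^\top$, the stacked form of \eqref{eq:W} is the recursion of Lemma~\ref{lm:rec} with
\[
B=H,\qquad X=\frac TN,\qquad X_k=\frac{HH^\top+\chi_k\chi_k^\top}{N},\qquad
\psi_k=\frac Ck+\|\xi_k\xi_k^\top-\chi_k\chi_k^\top\| .
\]
The range conditions hold because $\Pi H=H$ and $\Pi\chi_k=\chi_k$. By the Cauchy--Schwarz inequality,
\[
\E\|\xi_k\xi_k^\top-\chi_k\chi_k^\top\|\le C\ell_k^{-1/2}\le C\log^{-3/2}(k+1),
\]
so $\sum_k\psi_k/k<\infty$ a.s. Together with Lemma~\ref{lm:slln}, this verifies case (i) under the hypotheses of Theorem~\ref{th:eff}. Under those of Theorem~\ref{th:rate} we have $\xi_k=\chi_k$, and case (ii) holds for every positive $\rho<\min\{1/2,1-2/p\}=\kappa_p-1/2$.

In both cases $\{W_k\}$ is bounded and $\Pi W_k\to NT^+H$. By \eqref{eq:Uerr} and $H^\top=H^\top\Pi$,
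\[
G_{n,k}=N^{-1}H^\top W_k+O(k^{-2})\to G .
\]
Since $G$ is invertible, the gains \eqref{eq:K} are bounded. For large $k$ and $t\in\T_{k+2}$,
\[
\Kb_t=F(W_k)+O(k^{-2}),\qquad F(W):=(W^\top H)^{-1}W^\top .
\]
The map $F$ is Lipschitz on any set where $W$ and $(W^\top H)^{-1}$ are bounded. It satisfies $F(W)\Pi=F(\Pi W)$ and $F(NT^+H)=\Ks$. Hence $\Kb_t\Pi\to\Ks$, and \eqref{eq:tv} follows from the variation bound in case (i). The rate follows from case (ii), because $k\ge ct/\log^3t$ and logarithmic factors are absorbed by decreasing $\rho$.
\end{proof}

To pass from gains to estimates, we use a form of stochastic order that can be summed. Write $Y_t=O_1(t^a)$ if, for each $\delta>0$, there is an event $\mathcal E$ of probability at least $1-\delta$ such that $\E[\|Y_t\|1_{\mathcal E}]$ is finite for all $t$ and is $O(t^a)$. Define $o_1(t^a)$ in the same way. We use four elementary properties.
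\begin{itemize}
\item Both orders are preserved by addition and by multiplication by an a.s.\ finite random constant.
\item For $a>-1$, taking partial sums raises the exponent by one.
\item An $O_1(t^a)$ sequence times an a.s.\ $o(t^b)$ sequence is $o_1(t^{a+b})$, by Egorov's theorem.
\item If $Y_t=o_1(t^a)$, then $t^{-a}Y_t\to0$ in probability.
\end{itemize}
Localization by Egorov's theorem is also used in \cite{KMP}. The next lemma allows general weights and gains, so it applies to $\mathcal{ADLE}$ as well.

\begin{lemma}\label{lm:est}
Assume (A.1)--(A.3). Let $\tau>0$ and $\rho\ge0$ satisfy $\tau+\rho<1/2$. Run \eqref{eq:est} with deterministic weights $\beta_t\to0$ such that $\beta_t\ge c(t+1)^{-\tau}$, and with a.s.\ bounded, $\F_t$-measurable gains $K_n(t)$. Suppose that a deterministic matrix $K$ satisfies
\[
KH=I,\qquad(\Kb_t-K)\Pi=o(t^{-\rho})\quad\text{a.s.}
\]
Suppose also that $b_t=\sum_{s<t}(\Kb_s-K)(g_s-g_{s+1})$ is $o_1(t^{1/2-\rho})$, and is a.s.\ $O(t^{1/2+\ep})$ for every $\ep>0$. Then, for each $n$,
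\[
t^{1/2+\rho}\bigl(x_n(t)-K\bar y_t\bigr)\to0\quad\text{in probability},
\]
and $t^\kappa(x_n(t)-\ts)\to0$ a.s.\ for every $\kappa<1/2-\tau$.
\end{lemma}

\begin{proof}
Throughout, $\ep>0$ is arbitrary.

\emph{Step 1: the weighted noise.} Put
\[
w_t=\sum_{s<t}\Kb_s\zeta_s=tK\bar\zeta_t+v_t+b_t,\qquad v_t=\sum_{s<t}(\Kb_s-K)\Pi e_s .
\]
Given $\delta>0$, Egorov's theorem provides deterministic $c_s\to0$ such that, with probability at least $1-\delta$, we have $\|(\Kb_s-K)\Pi\|\le c_s(s+1)^{-\rho}$ for all $s$. Delete from $v_t$ each term that violates this bound. The deletion of term $s$ is $\F_s$-measurable, so the result is a martingale. It equals $v_t$ on the event just described, and its second moment is $o(t^{1-2\rho})$.

A martingale with $L^2$-bounded increments is a.s.\ $o(t^{1/2+\ep})$. The same bound holds for $g_t$, by the Borel--Cantelli lemma. Since $t\bar\zeta_t=\sum_{s<t}e_s+g_0-g_t$, we obtain
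\begin{equation}\label{eq:w}
v_t=o_1(t^{1/2-\rho}),\qquad w_t=O_1(t^{1/2}),\qquad w_t=O(t^{1/2+\ep})\ \text{ a.s.}
\end{equation}

\emph{Step 2: disagreement.} Let $z_n(t)=x_n(t)-\ts$, let $\bar z_t$ be the average of these errors, and let $\tilde z_n(t)=z_n(t)-\bar z_t$. Write $z_t$ and $\tilde z_t$ for the stacked vectors. Then
\begin{equation}\label{eq:z}
z_{t+1}=\bigl((I-\beta_tL_t)\otimes I\bigr)z_t+\frac{f_t}{t+1},
\end{equation}
where $f_t$ has blocks $K_n(t)(\zeta_n(t)-H_nz_n(t))$. Thus $\|f_t\|\le C(\|\zeta_t\|+\|z_t\|)$.

Fix $\nu\in(\tau,1/2-\rho)$. For $t\ge1$ let $\mathcal S_t=\{t-\lceil t^\nu\rceil,\dots,t-1\}$ and $h_t=\sum_{s\in\mathcal S_t}(1+\|\zeta_s\|)$. We have $\E h_t^2\le Ct^{2\nu}$, and therefore
\begin{equation}\label{eq:h}
h_t=o_1(t^{1/2-\rho}),\qquad h_t=O(t^{1/2+\nu+\ep})\ \text{ a.s.}
\end{equation}
In particular $h_t=o(t)$ a.s. Since $\sum_{s\in\mathcal S_t}\beta_s\ge ct^{\nu-\tau}$, Lemma~\ref{lm:gossip} and the Borel--Cantelli lemma give $\|\Phi_{\mathcal S_t}-J\|\le1/t$ for all large $t$, a.s.

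Now iterate \eqref{eq:z} over $\mathcal S_t$ and apply $(I-J)\otimes I$. For large $t$, the initial value is multiplied by a matrix of norm at most $1/t$, and each $f_s$ by a matrix of norm at most $2/t$. With $m_t=1+\max_{s\le t}\|z_s\|$, this yields
\begin{equation}\label{eq:dis}
\|\tilde z_t\|\le C\,m_th_t/t .
\end{equation}
After enlarging $C$, the bound holds for all $t\ge1$.

\emph{Step 3: boundedness.} Average \eqref{eq:z} over the agents, multiply by $t+1$, and sum over time. The consensus terms cancel, and
\begin{equation}\label{eq:avg}
t\bar z_t=w_t+r_t,\qquad
r_t=\sum_{s<t}\Bigl[(I-\Kb_sH)\bar z_s-\frac1N\sum_{n=1}^NK_n(s)H_n\tilde z_n(s)\Bigr].
\end{equation}
Let $\gamma_s=\|I-\Kb_sH\|=\|(K-\Kb_s)\Pi H\|$, which is a.s.\ $o(s^{-\rho})$. By \eqref{eq:dis},
\[
\|r_t\|\le Cm_t\Bigl(1+\sum_{1\le s<t}(\gamma_s+h_s/s)\Bigr)=o(t)\,m_t .
\]
Combining this with \eqref{eq:w} and \eqref{eq:dis} gives $\|z_t\|=o(1)\,m_t$ a.s. If $m_t$ were unbounded, then $\|z_t\|=m_t-1\to\infty$ along a subsequence, which contradicts this relation. So $\sup_tm_t<\infty$ a.s., and $t\|\tilde z_t\|\le Ch_t$.

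\emph{Step 4: the remainder.} From \eqref{eq:avg} we now get, for $t\ge1$,
\[
\|r_{t+1}\|\le(1+\gamma_t/t)\|r_t\|+t^{-1}\bigl(\gamma_t\|w_t\|+Ch_t\bigr).
\]
Since $\gamma_i\to0$, we have $\prod_{i=s}^{t}(1+\gamma_i/i)\le C(t/s)^\nu$ for $1\le s\le t$. Iterating, and using $h_1\ge1$ to absorb $r_1$, gives
\[
\|r_t\|\le Ct^\nu\sum_{s=1}^{t}s^{-1-\nu}\bigl(\gamma_s\|w_s\|+h_s\bigr).
\]
By \eqref{eq:w} and \eqref{eq:h}, the quantity $\gamma_s\|w_s\|+h_s$ is $o_1(s^{1/2-\rho})$, and it is a.s.\ $O(s^{1/2+\nu+\ep})$. Because $\nu<1/2-\rho$, the same two bounds hold for $r_t$. Finally,
\[
t\bigl(x_n(t)-K\bar y_t\bigr)=t\tilde z_n(t)+r_t+v_t+b_t=o_1(t^{1/2-\rho}),
\]
which is the first assertion. Also $tz_n(t)=t\tilde z_n(t)+r_t+w_t=O(t^{1/2+\nu+\ep})$ a.s. Taking $\nu$ close to $\tau$ and $\ep$ small gives the second.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorems~\ref{th:cons} and~\ref{th:eff}]
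We apply Lemma~\ref{lm:est} with $K=\Ks$ and $\rho=0$. The weights $\beta/\log(t+2)$ are admissible for every $\tau\in(0,1/2)$, and Lemma~\ref{lm:gain} supplies the conditions on the gains.

It remains to bound $b_t$. The gains change only at the times $t_j$. Summation by parts and \eqref{eq:tv} therefore give, for $t\ge2$,
\[
\|b_t\|\le C\bigl(\|g_0\|+\|g_t\|\bigr)+C\log t\,\max_{j:\,t_j<t}\|g_{t_j}\| .
\]
The maximum has $O(t/\log^3t)$ terms. Bounding its square by the sum of squares shows that its mean is $O(t^{1/2}\log^{-3/2}t)$. Hence $b_t=o_1(t^{1/2})$. Moreover $g_t=O(t^{1/2+\ep})$ a.s.\ for every $\ep>0$, so the same is true of $b_t$.

Lemma~\ref{lm:est} now gives $\sqrt t(x_n(t)-\xc(t))\to0$ in probability. Since $\tau$ can be taken arbitrarily small, it also gives the a.s.\ rate in Theorem~\ref{th:cons}. The limit of $G_{n,k}^+-I$ follows from $G_{n,k}\to G$, the invertibility of $G$, and \eqref{eq:sigma}.

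A stationary ergodic square-integrable martingale difference sequence satisfies the central limit theorem \cite{Billingsley}, so $t^{-1/2}\sum_{s<t}e_s\Longrightarrow\mathcal N(0,R)$. Also $t^{-1/2}(g_0-g_t)\to0$ in $L^2$. Thus $\sqrt t(\xc(t)-\ts)=\Ks\sqrt t\,\bar\zeta_t\Longrightarrow\mathcal N(0,\Ss)$, and $x_n(t)$ has the same limit law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
We may assume $\kappa\ge1/2$. Put $\rho=\kappa-1/2<\kappa_p-1/2\le1/2$, and take any $\tau\in(0,1/2-\rho)$. Here $b_t=0$, and Lemma~\ref{lm:gain} gives $(\Kb_t-\Ks)\Pi=o(t^{-\rho})$ a.s. Lemma~\ref{lm:est} yields the stated rate. The other conclusions follow as in the preceding proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We combine Le Cam's two-point method (see \cite{Tsybakov}) with Baire's theorem. Let $R_P$ be the covariance of $P$, and write $K(R)$ for the matrix $\Ks$ in \eqref{eq:gls}. Define
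\[
\varphi_t(P)=\E_P\min\bigl\{1,\ t^\kappa\|\hat\theta_t-K(R_P)\bar y_t\|\bigr\}.
\]
Convergence in $\mathrm d$ implies convergence of covariances, and convergence of $t$-fold product laws in total variation. So each $\varphi_t$ is continuous on $\mathcal P_p$. Every law described in the theorem lies in one of the closed sets
\[
\mathcal C_m=\{P\in\mathcal P_p:\ \varphi_t(P)\le1/4\text{ for all }t\ge m\}.
\]
It suffices to show that these sets have empty interior.

Suppose that $\mathcal C_m$ contains a nonempty open set $\mathcal U$. Choose $P_0\in\mathcal U$, and choose $a\in(0,1)$ so small that $P=(1-a)P_0+a\mathcal N(0,I)$ belongs to $\mathcal U$. Put $R=R_P$, $K=K(R)$, and $\Lambda=R^{-1}(I-HK)$. The matrix $\Lambda$ is symmetric, and its kernel is the range of $H$. Since $D>M$, the kernels of $K$ and $\Lambda$ are both proper subspaces. Pick a unit vector $u$ outside their union. Differentiating \eqref{eq:gls} gives
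\begin{equation}\label{eq:der}
K(R+suu^\top)=K-s\,Ku(\Lambda u)^\top+O(s^2)\qquad(s\to0).
\end{equation}

Fix a small $c\in(0,1/4]$. Writing $\delta_z$ for the point mass at $z$, define
\[
Q_t=\begin{cases}
(1-a)P_0+a\,\mathcal N\bigl(0,I+ct^{-1/2}uu^\top\bigr),&p\ge4,\\[3pt]
(1-c/t)P+\dfrac{c}{2t}\bigl(\delta_{t^{1/p}u}+\delta_{-t^{1/p}u}\bigr),&2<p<4 .
\end{cases}
\]
These laws have three properties.
\begin{enumerate}
\item For $p\ge4$ we have $\mathrm d(P,Q_t)\to0$, and for $p<4$ we have $\mathrm d(P,Q_t)\le c+O(1/t)$. So, if $c$ is small enough, $Q_t\in\mathcal U$ for all large $t$.
\item The total variation distance between $P^{\otimes t}$ and $Q_t^{\otimes t}$ is at most $c$. For $p<4$ this is a union bound. For $p\ge4$, convexity of relative entropy gives $\mathrm{KL}(Q_t\|P)\le c^2/(4t)$, and Pinsker's inequality applies.
\item The covariance $R_{Q_t}$ is a positive multiple of $R+s_tuu^\top$, where $s_tt^{\kappa_p-1/2}$ has a finite positive limit. The multiple does not affect $K(\cdot)$.
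\end{enumerate}
Put $\Delta_t=K(R_{Q_t})-K$. The first two properties and the triangle inequality give, for large $t$,
\begin{equation}\label{eq:contra}
\E_P\min\{1,\ t^\kappa\|\Delta_t\bar y_t\|\}\le\varphi_t(P)+\varphi_t(Q_t)+c\le3/4 .
\end{equation}
On the other hand $\Delta_tH=0$, so the third property and \eqref{eq:der} give
\[
t^\kappa\Delta_t\bar y_t=-t^{\kappa-1/2}s_t\bigl(Ku(\Lambda u)^\top+o(1)\bigr)\sqrt t\,\bar\zeta_t .
\]
Here $t^{\kappa-1/2}s_t\to\infty$ and $Ku\ne0$. Under $P$, the vector $\sqrt t\,\bar\zeta_t$ is tight and $(\Lambda u)^\top\sqrt t\,\bar\zeta_t$ has a nondegenerate normal limit. Hence $t^\kappa\|\Delta_t\bar y_t\|\to\infty$ in probability, and the left side of \eqref{eq:contra} tends to $1$. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
Consensus+innovations estimation can reach centralized accuracy without any structural assumption on how the agents' noises are correlated. Each agent learns only its own block of the GLS weights, at a cost of one extra number per message. For i.i.d.\ noise, the agents approach the centralized estimator with the best exponent available to any method that must learn the noise law.

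Three questions remain open. Theorems~\ref{th:rate} and~\ref{th:lower} do not settle the endpoint $\kappa=\kappa_p$. For temporally dependent noise we have proved efficiency, but no rate of approach. Finally, the results hold for a fixed network as $t\to\infty$, and we have not bounded the transient in terms of $N$, $\lambda$ and the conditioning of $T$.

\appendix
\section{Proofs in Section~\ref{sec:approx}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lm:gossip}]
For $t\in\mathcal S$ put $A_t=I-\beta_tL_t$. Then $0\preceq A_t\preceq I$, so $\|\Phi_{\mathcal S}\|\le1$ and $A_t^2\preceq A_t$. If $v$ is bounded, $\F_t$-measurable and orthogonal to $\one$, then $A_tv$ is orthogonal to $\one$, and
\[
\E[\|A_tv\|^2\mid\F_t]\le v^\top\bigl(I-\beta_t\E[L_t\mid\F_t]\bigr)v\le(1-\lambda\beta_t)\|v\|^2 .
\]
Apply this successively, starting from each column of $I-J$, and add the $N$ resulting bounds. The claim follows because $\Phi_{\mathcal S}(I-J)=\Phi_{\mathcal S}-J$ and the Frobenius norm dominates the spectral norm.
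\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:slln}]
By polarization it suffices to treat $v^\top e_t$ for finitely many fixed vectors $v$, so we take $e_t$ to be scalar. We use the following standard fact. If martingale differences $Y_j$ are bounded in $L^r$, where $1<r\le2$, then
\begin{equation}\label{eq:mz}
\sum_{j\le k}Y_j=o(k^\gamma)\quad\text{a.s.\ for every }\gamma>1/r .
\end{equation}
Indeed, $\sum_jj^{-\gamma}Y_j$ is an $L^r$-bounded martingale by Burkholder's inequality \cite[Theorem 2.10]{HH}. It therefore converges a.s., and Kronecker's lemma applies.

Let $V_k=\ell_k^{-1}\sum_{t\in\T_k}e_t^2$. The variables
\[
\chi_k^2-V_k=\frac2{\ell_k}\sum_{s,t\in\T_k,\ s<t}\sigma_s\sigma_te_se_t
\]
are martingale differences for $\{\F_{t_{k+1}}\}$. In case (a) of (A.3), their second moments are at most $2R^2$. In case (b), the inequalities of Burkholder and Minkowski bound $\chi_k$ in $L^p$ and $V_k$ in $L^{p/2}$, uniformly in $k$. In either case \eqref{eq:mz} gives $\sum_{j\le k}(\chi_j^2-V_j)=o(k)$ a.s.

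By the ergodic theorem, $\Gamma_j=\sum_{t<t_j}(e_t^2-R)$ is a.s.\ $o(t_j)$. Summation by parts gives
\[
\sum_{j\le k}(V_j-R)=\frac{\Gamma_{k+1}}{\ell_k}+\sum_{j=2}^k\Bigl(\frac1{\ell_{j-1}}-\frac1{\ell_j}\Bigr)\Gamma_j .
\]
The coefficients on the right are nonnegative, and replacing each $\Gamma_j$ by $t_j$ makes the right side equal to $k$. Hence the sum is $o(k)$, which proves the first assertion.

For the second assertion, the variables $\chi_k^2-R$ are independent, centered, and bounded in $L^{p/2}$. Apply \eqref{eq:mz} with $r=\min\{2,p/2\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:rec}]
Put $a_k=1+\|X_k\|$. Positive semidefiniteness gives $\sum_{j\le k}a_j\le k+\operatorname{tr}(kX+S_k)\le Ck$. Splitting into dyadic ranges, we obtain for each $\gamma>0$
\begin{equation}\label{eq:dyadic}
\sum_{j\le k}j^{\gamma-1}a_j=O(k^\gamma),\qquad
\sum_{j\le k}\frac{a_j}{j}=O(\log k),\qquad
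\sum_{j\ge1}j^{-1-\gamma}a_j<\infty .
\end{equation}
The recursion gives
\begin{equation}\label{eq:inc}
\|W_{k+1}-W_k\|\le C\eta_k(a_k+\psi_k)(1+\|W_k\|).
\end{equation}
In both cases $\eta_{k+1}\le\eta_k$, $\eta_k-\eta_{k+1}\le C\eta_k^2$, $\sum_k\eta_k\psi_k<\infty$, and $\delta_k:=\eta_k(\|S_{k-1}\|+\|S_k\|)\to0$.

Define the corrected error
\[
Y_k=\Pi W_k-X^+B+\eta_kS_{k-1}W_k ,
\]
which satisfies $\Pi Y_k=Y_k$. Substituting $B=XX^+B$ and $X_k=X+S_k-S_{k-1}$ into the recursion gives
\[
Y_{k+1}=(I-\eta_kX)Y_k+\eta_k^2XS_{k-1}W_k+S_k(\eta_{k+1}W_{k+1}-\eta_kW_k)+\eta_k\Pi E_k .
\]
Let $\mu$ be the smallest positive eigenvalue of $X$. By \eqref{eq:inc}, for all large $k$,
\begin{equation}\label{eq:Y}
\|Y_{k+1}\|\le(1-\mu\eta_k)\|Y_k\|+C\eta_k(\delta_ka_k+\psi_k)(1+\|W_k\|).
\end{equation}
For large $m$ set
\[
\omega(m)=\sup_{k\ge m}\sum_{j=m}^k\eta_j\delta_ja_j\prod_{i=j+1}^k(1-\mu\eta_i)+\sum_{j\ge m}\eta_j\psi_j+\sup_{j\ge m}\delta_j .
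\]
We claim that $\omega(m)\to0$; only the first term needs an argument. In case (i) the product is at most $(2j/k)^\mu$, so \eqref{eq:dyadic} bounds this term by $C\sup_{j\ge m}\delta_j$. In case (ii) we have $\eta_j\delta_j=O(j^{-1-\rho}\log^2j)$, so $\sum_j\eta_j\delta_ja_j<\infty$ by \eqref{eq:dyadic}. This proves the claim.

Let $\bar w_k=1+\max_{j\le k}\|W_j\|$. Iterate \eqref{eq:Y}, and use $(I-\Pi)(W_{k+1}-W_k)=\eta_k(I-\Pi)E_k$. For $k\ge m$ this gives
\begin{equation}\label{eq:iter}
\|Y_k\|\le\|Y_m\|\prod_{i=m}^{k-1}(1-\mu\eta_i)+C\omega(m)\bar w_k,\qquad
\|(I-\Pi)W_k\|\le\|W_m\|+\omega(m)\bar w_k ,
\end{equation}
with $C$ independent of $m$ and $k$. Also $\|\Pi W_k\|\le\|Y_k\|+\|X^+B\|+\delta_k\bar w_k$. Consequently $\bar w_k\le C_m+C\omega(m)\bar w_k$ for all $k\ge m$, where $C_m$ does not depend on $k$. Choosing $m$ with $C\omega(m)\le1/2$ shows that $\{W_k\}$ is bounded.

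Since $\sum_k\eta_k=\infty$, \eqref{eq:iter} now gives $\limsup_k\|Y_k\|\le C\omega(m)$ for every large $m$. Thus $Y_k\to0$, and $\Pi W_k\to X^+B$ because $\delta_k\to0$.

In case (i), the variation bound follows from \eqref{eq:inc} and \eqref{eq:dyadic}. In case (ii), $\mu\eta_k\ge1/k$ for large $k$, so \eqref{eq:Y} gives
\[
k\|Y_{k+1}\|\le(k-1)\|Y_k\|+Ck^{-\rho}a_k\log^2(k+1).
\]
Summing and using \eqref{eq:dyadic} yields $Y_k=O(k^{-\rho}\log^2k)$. The correction $\eta_kS_{k-1}W_k$ is $O(k^{-\rho}\log k)$, and the stated rate follows.
\end{proof}

\end{document}
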